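\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\origin}{\mathsf{origin}}
\DeclareMathOperator{\mex}{mex}

\title{Regularity of taking-and-merging games is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a taking-and-merging game, two players alternately erase from a word a factor chosen in a fixed finite set of powers of letters. Duch\^ene, Marsault, Parreau and Rigo asked which rewrite games have a Grundy function computed by a finite automaton. They also conjectured that, for general length-reducing rules, one cannot decide whether the winning positions form a regular language.

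We prove that both properties are undecidable already for taking-and-merging games over two letters, with rules $\tb\to\varepsilon$ and $\ta^s\to\varepsilon$ for $s$ in a finite set containing~$1$. From a Turing machine we construct such a game with bounded Grundy values. If the machine halts, a finite automaton computes the Grundy value of every word. Otherwise, the losing positions do not even form a context-free language.
\end{abstract}

\section{Introduction}

A \emph{rewrite game}, in the sense of Waldmann~\cite{Wal}, is given by a finite terminating set of rules $u\to v$ over a finite alphabet. Its positions are the words. In a move, a player replaces one occurrence of some left-hand side $u$ by the corresponding $v$, and a player who has no move loses. The game is \emph{strongly terminating} if every rule shortens the word. The \emph{Grundy value} of a word is
\[
\g(w)=\mex\{\g(w'): w\to w'\},
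\]
where $\mex X$ is the least natural number outside $X$. The sets $\LL_i=\g^{-1}(i)$ are the \emph{Grundy languages}. In particular, $\LL_0$ is the set of $\mathcal P$-positions, from which the player to move loses.

Waldmann showed that an octal game has an eventually periodic Grundy sequence exactly when, as a rewrite game, it has finitely many non-empty Grundy languages and all are regular. So regularity is the counterpart for words of the periodicity in Guy's conjecture~\cite{BCG}. This led Duch\^ene, Marsault, Parreau and Rigo to the following two problems.

\begin{question}[{\cite[Question 4]{DMPR}}]\label{q:main}
For which rewrite games is the Grundy function computed by a deterministic finite automaton (DFA)? Equivalently, when is it bounded, with all $\LL_i$ regular?
\end{question}

\begin{conjecture}[{\cite[end of Section 5]{DMPR}}]\label{conj:main}
No algorithm decides whether the winning positions of a given strongly terminating game form a regular language.
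\end{conjecture}

As in~\cite{DMPR}, we determine Grundy functions by proposing a formula and checking it with the following standard fact.

\begin{lemma}\label{lem:grundy}
A function $\Phi$ from words to $\NN$ equals $\g$ if and only if:
\begin{itemize}
\item every move changes $\Phi$ (stability);
\item from each word $w$ and for each $t<\Phi(w)$, some move leads to a word $w'$ with $\Phi(w')=t$ (absorption).
\end{itemize}
\end{lemma}

We write $\oplus$ for bitwise addition modulo $2$, and refer to~\cite{HU} for formal languages.

\subsection*{Taking-and-merging games}

A rewrite game is a \emph{taking-and-merging game} if each rule erases a power of a letter. We only need the games
\[
G_S=\{\ta^s\to\varepsilon : s\in S\}\cup\{\tb\to\varepsilon\},
\]
where $S$ is a finite set of positive integers. The word $\ta^{n_0}\tb\ta^{n_1}\cdots\tb\ta^{n_k}$ is a row of \emph{piles} $n_0,\dots,n_k\ge0$. A move either takes $s\in S$ tokens from one pile or merges two consecutive piles. Without merging, the game would be a sum of finite subtraction games, and a DFA would always compute its Grundy function.

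In~\cite{DMPR}, DFAs are given for several games $G_S$, including $S=\{1,2\}$ and $S=\{1,2,3\}$. The non-regular examples of that paper allow neither $\ta\to\varepsilon$ nor $\tb\to\varepsilon$. Its undecidability theorem, on the existence of a winning position in a given regular language, uses general strongly terminating rules. The authors present that theorem as their reason for keeping to taking-and-merging games. We show that this restriction does not make regularity decidable.

\begin{theorem}\label{thm:main}
From a Turing machine $M$ one can compute a finite set $S$, containing $1$, such that the Grundy function of $G_S$ is bounded and the following hold.
\begin{enumerate}
\item[(i)] If $M$ halts on the empty input, then a DFA computes the Grundy function of $G_S$ on all of $\{\ta,\tb\}^*$.
\item[(ii)] Otherwise $\LL_0\cap\ta^*\tb\ta^*$ is not context-free, and hence neither is $\LL_0$.
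\end{enumerate}
\end{theorem}

This proves Conjecture~\ref{conj:main}. It also shows that Question~\ref{q:main} has no algorithmic answer, even for the games $G_S$.

The closest earlier results that we know of, apart from~\cite{DMPR}, concern games on a fixed number of piles in which a move adds an integer vector. Fink~\cite{Fink} showed that such games on three piles support universal computation. Larsson and W\"astlund~\cite{LW} showed that equality of their sets of $\mathcal P$-positions is undecidable, the number of piles being part of the input. From both papers we take the idea of letting the recursion for outcomes draw a space-time diagram. Our use of one digit per control state is modelled on the one pile per state of~\cite{LW}. In the opposite direction, finitely many erasing rules always give regular outcomes if they may be applied only at the end of the word~\cite{II}.

Two difficulties are specific to $G_S$. First, piles interact only by merging, after which they no longer exist separately. So the computation must be driven by the mere availability of a merge. Second, item (i) concerns every word, with any number of piles of any sizes, and any two consecutive piles may be merged at any time. We therefore have to solve the whole game. The starting point is the following kind of invariant.

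\begin{example}
Let $S=\{1,3,4,5,7\}$ and $\lambda(n)=(n\bmod2)+2(\lfloor n/4\rfloor\bmod 2)$. Then the Grundy value of $(n_0,\dots,n_k)$ is $\lambda(n_0)\oplus\dots\oplus\lambda(n_k)\oplus(k\bmod2)$. Indeed, taking $4$ changes the upper bit, and every other move changes the lower bit. The upper bit is cleared as in Nim, by taking $3$, $4$ or $5$. The lower bit alone can be changed in any pile other than $0$ and $4$. If all piles are $0$ or $4$, any merge does it.
\end{example}

We extend this example to many digits and add a few moves that give some piles a new leading bit. Apart from a parity correction, the formula survives unless there are exactly two such piles and they are consecutive. The computation takes place in that exception.

Section~\ref{sec:pairs} defines an auxiliary system with two counters. Section~\ref{sec:embed} embeds any such system in a game $G_S$ and gives the Grundy value of every word. Section~\ref{sec:tm} makes the system simulate a Turing machine. Section~\ref{sec:end} concludes and draws consequences.

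\section{Counter pairs}\label{sec:pairs}

\begin{definition}
A \emph{counter pair} consists of:
\begin{itemize}
\item a finite set of states $Q$, partitioned into two \emph{sides} $Q_1$ and $Q_2$;
\item a set $T$ of \emph{transitions} $(q,c,q')$, where $q\ne q'$ are on the same side and the \emph{cost} $c$ is $0$ or $1$, with no cycle of cost $0$;
\item a symmetric relation $\sim$ that only relates states on different sides.
\end{itemize}
A \emph{configuration} $\gamma=(q,i;q',j)$ has two components, each made of a state and a counter in $\NN$. A \emph{step} $\gamma\to\gamma'$ applies a transition to one component and subtracts its cost from the counter of that component, which must remain non-negative.
\end{definition}

Let $D\subseteq Q$. We call $(q,i;q',j)$ \emph{$D$-compatible} if $q\sim q'$ and $q,q'\notin D$. Every sequence of steps is finite, so we may define
\begin{equation}\label{eq:f}
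f_D(\gamma)=\mex\Bigl(\{f_D(\gamma')\oplus1:\gamma\to\gamma'\}\ \cup\ \{0:\gamma\text{ is $D$-compatible}\}\Bigr).
\end{equation}
This function is symmetric in the two components and is at most $2|T|+1$. By induction, it vanishes when both states are on the same side. The intended case is $D=\emptyset$; the other sets $D$ arise from unintended positions of the game.

A counter pair is \emph{periodic} if there are $n_0$ and $\pi\ge1$ such that no $f_D$ changes when $\pi$ is added to a counter that is at least $n_0$.

\section{Every counter pair embeds in a game $G_S$}\label{sec:embed}

Throughout this section a counter pair is fixed. Our goal is the following statement.

\begin{proposition}\label{prop:embed}
One can compute a finite set $S\ni1$ and positive integers $\Pi$ and $z(q)$, for $q\in Q$, such that:
\begin{enumerate}
\item[(i)] the Grundy function of $G_S$ is bounded;
\item[(ii)] it is computed by a DFA if the counter pair is periodic;
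\item[(iii)] the word $\ta^{(i+2)\Pi+z(q)+8}\,\tb\,\ta^{(j+2)\Pi+z(q')}$ is in $\LL_0$ if and only if $f_\emptyset(q,i;q',j)=1$.
\end{enumerate}
\end{proposition}

\subsection{Digits and the set $S$}

Choose $r$ with $2^r>2|T|+1$. Pile sizes are written in base $8$. The digit places $1,\dots,r$ are called \emph{low}, and the places $r+1,\dots,m+1$ are called \emph{high}. Place $0$ is neither. The high places are allotted as follows, in increasing order, and this defines $m$:
\begin{itemize}
\item one place for each pair $(q,q')\in Q_1\times Q_2$ with $q\not\sim q'$;
\item one place $\iota(q)$ for each state $q$, with $\iota(q)>\iota(q')$ whenever $(q,0,q')\in T$;
\item the \emph{side places}, $m-2$ for $Q_1$ and $m-1$ for $Q_2$;
\item two further places $m$ and $m+1$.
\end{itemize}
Let $Z(q)$ consist of $\iota(q)$, the side place of $q$, and the places of the pairs containing $q$. Then
\begin{equation}\label{eq:Z}
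Z(q)\cap Z(q')=\emptyset\iff q\sim q'.
\end{equation}
Put $z(q)=6\sum_{i\in Z(q)}8^i$, $\ \Pi=2\cdot8^{m+1}$ and $H=2^{m+2}$.

A pile $n$ has \emph{level} $\lfloor n/\Pi\rfloor$. Its \emph{digits} $d_0,\dots,d_{m+1}$ are those of $n\bmod\Pi$, so that $d_{m+1}\le1$. Its \emph{label} is
\[
\lambda(n)=\sum_{i=0}^{m+1}(d_i\bmod2)\,2^i<H.
\]
Bit $i$ is called low or high according to place $i$. We distinguish two disjoint kinds of piles.
\begin{itemize}
\item A pile is \emph{inert} if its level is at least $1$ and $d_{m-2},d_{m-1},d_m\ge4$.
\item A pile is \emph{active, with state $q$}, if its level is at least $2$, $d_i\in\{6,7\}$ for $i\in Z(q)$, and $d_i\in\{0,1\}$ for all other $i$. Its \emph{counter} is its level minus $2$.
\end{itemize}
Inert and active piles are \emph{heavy}; all others are \emph{light}. Set $g(n)=\lambda(n)$ for light $n$, and $g(n)=H+\lambda(n)$ for heavy $n$. Note that $g(n)\equiv n\pmod2$.

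The \emph{cell} of a pile is the set of piles with the same level and the same numbers $\lfloor d_i/2\rfloor$. It contains exactly one pile of each label, and these piles are ordered like their labels. They are all of the same kind and, if active, have the same state and counter.

The set $S$ consists of the following positive integers.
\begin{enumerate}
\item[(S1)] The odd numbers less than $\Pi$.
\item[(S2)] The positive numbers $\sum_{i=1}^{m+1}\delta_i8^i$ with all $|\delta_i|\le1$.
\item[(S3)] The numbers $\Pi-\sum_{i=1}^{m+1}\delta_i8^i$, where $1\le|\delta_m|\le5$, $|\delta_i|\le1$ for $i\ne m$, and the non-zero $\delta_i$ of least index is odd.
\item[(S4)] The numbers $8^{m+1}+c\,8^{m-1}$ with $c\in\{-2,2,4\}$.
\item[(S5)] The number $\sigma=\Pi+4(8^{m-2}+8^{m-1}+8^m)$ and, for each state $q$, the number
\[
\sigma_q=2\Pi+z(q)-6\sum_{0\le i\le m,\ i\notin Z(q)}8^i .
\]
\item[(S6)] The numbers $c\Pi+z(q)-z(q')\pm8$ for $(q,c,q')\in T$.
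\end{enumerate}
When $c=0$, the numbers in (S6) are positive because $\iota(q)>\iota(q')$.

We use the following observation repeatedly. Add $\sum\delta_i8^i$ to a pile, place by place, where $|\delta_i|\le7$. Then the carry $c_i$ into place $i\le m+1$ lies in $\{-1,0,1\}$, and
\begin{equation}\label{eq:carry}
\text{bit $i$ of the label changes if and only if $\delta_i+c_i$ is odd.}
\end{equation}

\subsection{The effect of a single move}

For $v<H$, let $\mu(v)$ be the pile of level $0$ whose digits are the bits of $v$, and let $\mu(H+v)=\mu(v)+\sigma$. For every $v<2H$, the pile $\mu(v)$ is the smallest one with $g$-value $v$, and it is less than $2\Pi$. We call these piles \emph{minimal}.

\begin{lemma}\label{lem:avail}
The following moves are available.
\begin{enumerate}
\item[(i)] From any pile to any pile of its cell with a smaller label.
\item[(ii)] From $n$ to a non-active pile of $g$-value $v$, whenever $n>\mu(v)$ and $n\not\equiv v\pmod2$.
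\item[(iii)] From any heavy pile to a light pile with any prescribed label.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the difference belongs to (S1) or (S2). For (ii), all piles $\mu(v)+j\Pi$ with $j\ge0$ are non-active and have $g$-value $v$. The largest one below $n$ is reached by (S1).

For (iii), let $n$ be heavy and let $v$ be the prescribed label. Then $n\ge\Pi$, so (ii) applies if $v\not\equiv n\pmod2$. Assume the parities agree.

If $v=\lambda(n)$, subtract $\sigma$ when $n$ is inert, and $\sigma_q$ when $n$ has state $q$. No carry occurs, so the label is kept. In the first case both side digits become less than $4$. In the second case $d_m$ becomes at least $6$ and one side digit becomes at most $1$. Either way the result is light.

For the remaining cases, note that a pile is light as soon as $d_{m-1}$ or $d_m$ lies in $\{2,3\}$. If $v$ and $\lambda(n)$ differ only in bit $m+1$, use the move of (S4) that brings $d_{m-1}$ into $\{2,3\}$. Otherwise their first difference is at a place in $\{1,\dots,m\}$. Lower the level by one, replace $d_m$ by $2$ or $3$, and adjust the other digits within their pairs $\{2j,2j+1\}$, so as to obtain the label $v$. This is a move of (S3).
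\end{proof}

The next lemma says that the many moves of $S$ do not interfere with the transitions.

\begin{lemma}\label{lem:take}
Let $n'=n-s\ge0$ with $s\in S$, and put $J=g(n)\oplus g(n')$.
\begin{enumerate}
\item[(i)] We have $J\ne0$.
\item[(ii)] Suppose that $J$ has only low bits and that $n$ or $n'$ is active. Then both are active. Moreover, either they lie in the same cell, or $J=2$ and the state and counter of $n'$ result from those of $n$ by one transition.
\end{enumerate}
\end{lemma}

\begin{proof}
A move of (S1) changes bit $0$. A move of (S4) changes bit $m$ if there is a carry into place $m$, and bit $m+1$ otherwise. For these moves (i) holds and (ii) is vacuous.

For a move of (S5), all the coefficients $\delta_i$ are even. If no high bit of the label changes, then by \eqref{eq:carry} there is no carry into a high place. As in the previous proof, the digits at places $m-2,m-1,m$ then show that $n'$ is light. So (ii) is vacuous, since its hypothesis makes both piles heavy. If no bit of the label changes, there is no carry at all. This forces $n$ to be inert if $s=\sigma$, and active with state $q$ if $s=\sigma_q$; the condition on the level follows from $n'\ge0$. Then $J=H$, which proves (i).

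In (S2), (S3) and (S6), the first non-zero coefficient is odd, which gives (i). It remains to prove (ii) for these moves. Both piles are then heavy.

Consider a move of (S6), coming from $(q,c,q')$. Its high coefficients are even, so there is no carry into a high place. Hence $d_m$ is unchanged, so it is at most $1$ and both piles are active. The digit at $\iota(q)$ drops by $6$ and the digit at $\iota(q')$ rises by $6$, so the states are $q$ and $q'$. The level drops by $c$. The numbers formed by the digits at places $0,\dots,r$ differ by $8$, and these digits are all $0$ or $1$. Therefore $J=2$.

Finally consider a move of (S2) or (S3). Let $x$ be an active pile among $n,n'$, with state $q$, and let $y$ be the other pile. After changing all signs if necessary, $y\equiv x+\sum\delta_i8^i\pmod\Pi$. We follow the carries in this addition. Since digit $r$ of $x$ is at most $1$, we have $c_{r+1}\le0$. At a place $i$ with $r<i<m$, we have $|\delta_i|\le1$ and $\delta_i+c_i$ is even. Hence:
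\begin{itemize}
\item if $c_i=0$, then $\delta_i=0$ and $c_{i+1}=0$;
\item if $c_i=-1$, then $\delta_i+c_i\in\{0,-2\}$, so $c_{i+1}\le0$, with equality if digit $i$ of $x$ is at least $2$.
\end{itemize}
The digit of $x$ at $\iota(q)$ is at least $6$, so any carry stops there. Thus $c_m=0$, and $y$ has the same side digits as $x$. One of these is at most $1$, so $y$ is not inert and must be active. Digit $m$ is then the same in $x$ and $y$. This gives $\delta_m=0$ and excludes (S3).

There is no carry out of any of the places $0,\dots,r$, for the first one would leave a digit $7$ there in $y$. So $c_{r+1}=0$, all high coefficients vanish, and $x$ and $y$ lie in the same cell.
\end{proof}

Two active piles $x,y$ define a configuration $\gamma(x,y)$ through their states and counters. Let $D(x,y)$ be the set of states $q$ such that $\lambda(x)$ and $\lambda(y)$ both have bit $1$ at some place of $Z(q)$. This set depends only on the high bits of the two labels. We call $x,y$ \emph{matching} if they are active and $\gamma(x,y)$ is $D(x,y)$-compatible.

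\begin{lemma}\label{lem:merge}
Let $x$ and $y$ be piles.
\begin{enumerate}
\item[(i)] If they are minimal and not both heavy, then $x+y$ is not active and $g(x+y)=g(x)\oplus g(y)$.
\item[(ii)] If they are matching, then $x+y$ is light and $g(x+y)=g(x)\oplus g(y)$.
\item[(iii)] If they are heavy but not matching, then $g(x+y)$ and $g(x)\oplus g(y)$ differ in a high bit.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:carry}, $\lambda(x+y)$ differs from $\lambda(x)\oplus\lambda(y)$ exactly at the places that receive a carry. In (i) no place up to $m+1$ receives one. The sum is inert if one pile is inert, and otherwise all its digits are at most $2$.

Let $x,y$ be active, with states $q,q'$. Their digits at place $i$ add up to $8$ or more exactly when $i\in Z(q)\cap Z(q')$, or when $i\in Z(q)\cup Z(q')$ and both digits are odd. By \eqref{eq:Z}, there is no such place exactly when $x,y$ are matching. In that case the sum has $d_m\le2$ and both side digits at least $6$, so it is light. Otherwise some high place receives a carry.

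If one of two heavy piles is inert, their digits add up to at least $8$ at a side place. Again a high place receives a carry.
\end{proof}

\subsection{The Grundy value of every word}

Let $w$ be a word with piles $n_0,\dots,n_k$, of which $h$ are heavy. Put $\tau=1$ if $h$ is even and positive, and $\tau=0$ otherwise. Define
\[
V(w)=g(n_0)\oplus\dots\oplus g(n_k)\oplus\bigl((k+\tau)\bmod2\bigr).
\]
We call $w$ \emph{coupled} if $h=2$ and its two heavy piles $x,y$ are consecutive and active. In that case put $F(w)=f_{D(x,y)}(\gamma(x,y))$. For all other words put $F(w)=0$.

\begin{theorem}\label{thm:formula}
In the game $G_S$, every word $w$ satisfies $\g(w)=V(w)\oplus2F(w)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:grundy} to $\Phi=V\oplus2F$. By the choice of $r$, the number $2F$ has only low bits. Bit $m+2$ of $\Phi(w)$ is the parity of $h$, and bit $0$ is the parity of $|w|+\tau$.

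\medskip\noindent\emph{Stability under taking.}
Let a move $w\to w'$ replace $n$ by $n'$. If exactly one of the two is heavy, bit $m+2$ changes. Otherwise $\tau$ is unchanged, and $V$ changes by $J=g(n)\oplus g(n')$, which is non-zero by Lemma~\ref{lem:take}(i).

So $\Phi(w')=\Phi(w)$ would require $J=2(F(w)\oplus F(w'))$. Then $J$ has only low bits and $F$ changes, so $n$ or $n'$ is active. By Lemma~\ref{lem:take}(ii) both are active. Hence both words are coupled, with the same set $D$. A move within a cell does not change $F$, so the move performs a step and $J=2$. This gives $F(w)=F(w')\oplus1$, contrary to \eqref{eq:f}.

\medskip\noindent\emph{Stability under merging.}
A merge shortens $w$ by one letter. If it changes the parity of $h$, it changes bit $m+2$. If it preserves $\tau$, it changes bit $0$. The only other possibility is that $h$ goes from $2$ to $0$, so that the two heavy piles $x,y$ are merged. Then $V$ changes by $g(x)\oplus g(y)\oplus g(x+y)$.

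If $x,y$ are not matching, a high bit changes by Lemma~\ref{lem:merge}(iii). If they are matching, $V$ is unchanged by Lemma~\ref{lem:merge}(ii), while $F(w)\ne0$ by \eqref{eq:f} and $F(w')=0$.

\medskip\noindent\emph{Absorption.}
Let $t<\Phi(w)$ and $\Delta=t\oplus\Phi(w)$, and let $p$ be the index of the leading bit of $\Delta$. Bit $p$ of $\Phi(w)$ is $1$. We use the first of the following cases that applies.

\smallskip
\emph{Case 1: $p=m+2$.} Then $h$ is odd and $t<H$. Choose a heavy pile, taking the middle one if $h=3$. Once it is made light, the word is not coupled. By Lemma~\ref{lem:avail}(iii) its new label can be chosen freely, and we choose it so that $V$ becomes $t$.

\smallskip
\emph{Case 2: $w$ is coupled and $\Delta$ is odd.} Let $x$ be one of the active piles and put $v=g(x)\oplus V(w)\oplus t$. Then $v\ge H$, $v\not\equiv x\pmod 2$ and $x\ge2\Pi>\mu(v)$. By Lemma~\ref{lem:avail}(ii) we can turn $x$ into an inert pile of $g$-value $v$. The new word has $V=t$ and $F=0$.

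\smallskip
\emph{Case 3: $p\ge1$, and bit $p$ is set in the label of some pile $n$.} By Lemma~\ref{lem:avail}(i), a move within the cell of $n$ can clear bit $p$, keep the bits above it, and set the bits below it freely. If $p\le r$, or if $n$ is not a heavy pile of a coupled word, such a move preserves $F$. We then choose the label $\lambda(n)\oplus\Delta$.

Otherwise $p>r$, and the new value of $F$ depends only on the high bits of the new label. Let $F'$ be its value for the high bits of $\lambda(n)\oplus\Delta$, and choose the label $\lambda(n)\oplus\Delta\oplus2F(w)\oplus2F'$.

\smallskip
\emph{Case 4: $p\ge1$.} Now bit $p$ is set in $2F(w)$. So $w$ is coupled, and $\Delta$ is even since Case~2 does not apply. The number $e=F(w)\oplus(\Delta/2)$ is less than $F(w)$, so it belongs to the set in \eqref{eq:f}.

Suppose $e=f_D(\gamma')\oplus1$ for a step leading to $\gamma'$. Perform this step by a move of (S6), with the sign that keeps digit $1$ in $\{0,1\}$. No carry occurs, $V$ changes by $2$, and $F$ becomes $e\oplus1$. Otherwise $e=0$ and the two heavy piles are matching. Merging them preserves $V$ and makes $F$ zero. In both situations $\Phi$ changes by $\Delta$.

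\smallskip
\emph{Case 5: $\Delta=1$ and $w$ is not coupled.} Suppose some pile $n$ is odd or is not minimal. Then $n>\mu(g(n)\oplus1)$, and Lemma~\ref{lem:avail}(ii) turns $n$ into a non-active pile of $g$-value $g(n)\oplus1$. The word is still not coupled, and $\Phi$ changes by $1$.

Otherwise all piles are even and minimal. Since $\Phi(w)$ is odd, $k+\tau$ is odd. This excludes $k=0$. It also excludes that all piles are heavy, since then $\tau=k\bmod2$. So there are two consecutive piles that are not both heavy. By Lemma~\ref{lem:merge}(i), merging them preserves $h$, leaves no active pile, and changes $\Phi$ by $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
By Theorem~\ref{thm:formula}, all Grundy values are less than $2H$. This is (i).

The label, kind and state of a pile are eventually periodic functions of its size. So a DFA can compute $V(w)$, decide whether $w$ is coupled, and record the labels and states of the first two heavy piles. It can also record their counters, exactly below $n_0$ and modulo $\pi$ from $n_0$ on. For a periodic counter pair these data determine $F(w)$, which proves (ii).

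The word in (iii) is coupled and its piles have labels $2$ and $0$. So $D=\emptyset$ and $V=2$, and its Grundy value is $2\oplus2f_\emptyset(q,i;q',j)$.
\end{proof}

\section{Counter pairs simulate Turing machines}\label{sec:tm}

\begin{proposition}\label{prop:tm}
From a Turing machine $M$ one can compute a counter pair with the following properties.
\begin{enumerate}
\item[(i)] If $M$ halts on the empty input, the counter pair is periodic.
\item[(ii)] Otherwise there are states $q,q'$ such that $\{j: f_\emptyset(q,i;q',j)=1\text{ for some }i\}$ is not eventually periodic.
\end{enumerate}
\end{proposition}

\subsection{Drawing the run of $M$ in the plane}

A \emph{plane system} is a finite set of symbols, each with a formula. Formulas are built by disjunctions and non-empty conjunctions from the atoms $\origin$ and $\beta[v]$, where $\beta$ is a symbol and $v\in\NN^2\setminus\{(0,0)\}$. A symbol \emph{holds} at a point $\xi\in\NN^2$ if its formula is true at $\xi$. Here $\origin$ is true only at $(0,0)$, and $\beta[v]$ is true at $\xi$ if $\xi-v\in\NN^2$ and $\beta$ holds at $\xi-v$.

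The system is \emph{normal} if it satisfies three conditions:
\begin{itemize}
\item only the vectors $(1,0)$ and $(0,1)$ occur;
\item each formula is a non-empty conjunction of \emph{clauses}, that is, of possibly empty disjunctions of atoms;
\item the relation ``$\beta[(1,0)]$ occurs in the formula of $\alpha$'' has no cycle.
\end{itemize}

\begin{lemma}\label{lem:plane}
From $M$ one can compute a normal plane system such that the following hold. If $M$ halts, symbols hold at only finitely many points. If not, there is a symbol $\alpha$ for which the set of second coordinates of the points where $\alpha$ holds is not eventually periodic.
\end{lemma}

\begin{proof}
We may assume that $M$ is deterministic, starts at cell $0$ of a one-way tape, and never leaves the tape. We may also assume that, if $M$ runs forever, some state occurs at an infinite set of times with unbounded gaps. It suffices to let $M$ mark a new cell and sweep over all marked cells after each of its original steps.

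Let row $t$ be the word $u_t=\triangleleft\,x_0\cdots x_t\,\triangleright$, with positions numbered from $0$ to $t+2$. The letter $x_i$ records the content of cell $i$ at time $t$, together with the state if the head is there. After halting, the tape and the head stay as they are. For $0\le p\le t+3$, the letter $u_{t+1}(p)$ is a fixed function of the \emph{window} $u_t(p-2)\cdots u_t(p+2)$, in which missing letters are written $\square$. We extend this function arbitrarily to windows that never occur.

Call a window $\beta_{-2}\cdots\beta_2$ \emph{admissible} if it shows no halting state and has the form $\square^a y\,\square^b$, where $a\le2$, $b\le3$, and $y$ is a non-empty word without $\square$ that begins with $\triangleleft$ if $a>0$ and ends with $\triangleright$ if $b>0$.

The symbols are the possible letters, and one more symbol $o$ with formula $\origin$. The formula of a letter $\alpha$ is the disjunction, over the admissible windows that produce $\alpha$, of
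\[
\bigwedge_{d\,:\,\beta_d\ne\square}\beta_d[(2-d,1)].
\]
The three letters of $u_0$ receive the additional disjuncts $\origin$, $o[(1,0)]$ and $o[(2,0)]$ respectively.

Identify position $p$ of row $t$ with the point $(p+2t,t)$. By induction on $t$, a letter can hold only at a position of a row, and only if it is the correct letter there. Indeed, the end markers force an admissible window whose atoms are true to be the actual window. Moreover, the letter $u_{t+1}(p)$ holds exactly when all letters of its window hold and none shows a halting state.

If $M$ does not halt, all letters of all rows hold. The times at which the distinguished state occurs form a set that is not eventually periodic. This set is the finite union of the sets of times of the letters showing that state, so one of those letters serves as $\alpha$.

Suppose $M$ halts at time $t_0$, with the head at position $p_0$. By induction on $k\ge1$, no letter of row $t_0+k$ holds within distance $2k$ of $p_0$. For $k\ge t_0+2$ this covers the whole row.

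To make the system normal, replace each atom $\beta[v]$ by a chain of new symbols, each defined by one atom with a unit vector, and put all formulas in conjunctive form. Each new symbol holds on a translate of the set of an old one. The only original atoms with a horizontal vector refer to $o$, so the condition on cycles is met.
\end{proof}

\subsection{The counter pair}

Fix the system of Lemma~\ref{lem:plane}. The first side will evaluate formulas, and the second side will count the second coordinate. A \emph{phase} $k\in\mathbb Z/3\mathbb Z$ keeps the two sides synchronized. There are three kinds of states, listed below; $\alpha$ ranges over the symbols and $K$ over the clauses of $\alpha$.
\[
\begin{array}{l|l|l}
 & Q_1 & Q_2\\\hline
\text{main states} & \alpha_k,\ E_k,\ O_k & Y_k,\ E'_k,\ O'\\
\text{questions} & (\alpha,K)_k & Y^?_k\\
\text{dead states} & \bot_1 & \bot_2
\end{array}
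\]
The transitions of cost $0$ lead from $\alpha_k$ to each of its questions $(\alpha,K)_k$, and from $Y_k$ to its question $Y_k^?$. From every question, and from $O_k$ and $O'$, a transition of cost $1$ leads to the dead state of the same side. The remaining transitions have cost $1$ and are called \emph{answers}.
\begin{itemize}
\item The answers to $(\alpha,K)_k$ lead to $E_k$, to $\beta_k$ for each atom $\beta[(1,0)]$ of $K$, to $\beta_{k+1}$ for each atom $\beta[(0,1)]$ of $K$, and to $O_k$ if $\origin$ is an atom of $K$.
\item The answers to $Y_k^?$ lead to $Y_{k+1}$, $E'_k$ and $O'$.
\end{itemize}
The relation $\sim$ is given by
\[
\alpha_k\sim Y_k,\ Y_{k-1},\ E'_k;\qquad
E_k\sim Y_{k-1},\ E'_0,\ E'_1,\ E'_2;\qquad
O_k\sim Y_k,\ O'.
\]
Informally, the first side is due to advance in $(\alpha_k,Y_k)$, and the second side in $(\alpha_{k+1},Y_k)$. A side that is questioned out of turn escapes to a state $E$ or $E'$. The states $O_k$ and $O'$ test the counters for zero.

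Call a configuration \emph{$D$-good} if $f_D$ takes the value $1$ on it, and \emph{good} if it is $\emptyset$-good.

\begin{lemma}\label{lem:good}
Let $\gamma$ have one state on each side, and let $D\subseteq Q$.
\begin{enumerate}
\item[(i)] If $\gamma$ contains a dead state, then $f_D(\gamma)=0$.
\item[(ii)] If $\gamma$ contains a question, it is not $D$-good. Moreover $f_D(\gamma)=0$ exactly when no step from $\gamma$ leads to a $D$-good configuration.
\item[(iii)] Let both states be main. If $\gamma$ is not $D$-compatible, then $f_D(\gamma)=0$. Otherwise $\gamma$ is $D$-good exactly when every component in a state $O_k$ or $O'$ has counter $0$, and every question of either component has an answer leading to a $D$-good configuration.
\end{enumerate}
In particular, every $D$-good configuration is good.
\end{lemma}

\begin{proof}
Suppose one component can never move again and its state is related to no state. Then $f_D=0$, by induction in \eqref{eq:f}. This proves (i), and covers a question with counter $0$. A question with positive counter has a step to a dead state, which puts $1$ in the set in \eqref{eq:f}. So a configuration with a question is not $D$-good. It is not $D$-compatible either, so that set contains $0$ exactly when some successor is $D$-good. This proves (ii).

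In (iii), every successor contains a question or a dead state, so none is $D$-good. Hence the set in \eqref{eq:f} contains $0$ exactly when $\gamma$ is $D$-compatible. It avoids $1$ exactly when no successor has value $0$. By (i) and (ii), this means that no step leads to a dead state, and that each question can be followed by a step to a $D$-good configuration. By (i) and (ii) again, such a step must answer the question. The last assertion follows from (iii) by induction.
\end{proof}

\begin{lemma}\label{lem:sim}
For all $\alpha,k,i,j$:
\begin{enumerate}
\item[(i)] $(\alpha_{k+1},i;Y_k,j)$ is good if and only if $j\ge1$ and $(\alpha_{k+1},i;Y_{k+1},j-1)$ is good;
\item[(ii)] $(\alpha_k,i;Y_k,j)$ is good if and only if $i\ge j\ge1$ and $\alpha$ holds at $(i-j,\,j-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:good}(iii) throughout. The states $\alpha_k$ and $Y_k$ have at least one question, so their counters are positive in any good configuration. All configurations with states $(E_k,E'_l)$ are good. It follows that $(\alpha_k,i;E'_k,j)$ is good when $i\ge1$, and $(E_{k+1},i;Y_k,j)$ is good when $j\ge1$.

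In (i), the only answer to $Y_k^?$ that is related to $\alpha_{k+1}$ is $Y_{k+1}$. So the condition is necessary. If it holds, then $i,j\ge1$, and all questions of $\alpha_{k+1}$ can be answered by $E_{k+1}$.

We prove (ii) by induction on $i$, and may assume $i,j\ge1$. The question $Y_k^?$ can be answered by $E'_k$. Consider the answers to a question $(\alpha,K)_k$.
\begin{itemize}
\item The answer $E_k$ is never good, since $E_k\not\sim Y_k$.
\item The answer $O_k$ is good exactly when $i=j=1$. Indeed, its counter must be $0$, and $Y_k^?$ must then be answered by $O'$ with counter $0$.
\item By induction, the answer $\beta_k$ is good exactly when $i-1\ge j$ and $\beta$ holds at $(i-j-1,\,j-1)$.
\item By (i) and induction, the answer $\beta_{k+1}$ is good exactly when $i\ge j\ge2$ and $\beta$ holds at $(i-j,\,j-2)$.
\end{itemize}
So the question has a good answer exactly when $i\ge j$ and $K$ is true at $(i-j,\,j-1)$.
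\end{proof}

Lemmas~\ref{lem:plane} and~\ref{lem:sim}(ii) give Proposition~\ref{prop:tm}(ii), with $q=\alpha_0$ and $q'=Y_0$.

\subsection{If $M$ halts, the counter pair is periodic}

We now have to control all values of all the functions $f_D$.

\begin{proof}[Proof of Proposition~\ref{prop:tm}(i)]
Assume that $M$ halts. By Lemmas~\ref{lem:plane} and~\ref{lem:sim}, only finitely many configurations with states $(\alpha_k,Y_k)$ or $(\alpha_{k+1},Y_k)$ are good. By Lemma~\ref{lem:good}, the same holds for $D$-good configurations.

Call a pair of states in $Q_1\times Q_2$ \emph{void} in each of the following cases:
\begin{itemize}
\item it contains a dead state;
\item it consists of two questions;
\item it consists of two main states that are not related by $\sim$;
\item it has the form $((\alpha,K)_k,Y_k)$ or $(\alpha_{k+1},Y_k^?)$.
\end{itemize}
Every $f_D$ vanishes on void pairs when both counters are large enough. In the first three cases this is immediate from Lemma~\ref{lem:good}. In the last case, each answer leads to unrelated states, or to $O_k$ with positive counter, or to one of the two families above. So for large counters no successor is $D$-good, and Lemma~\ref{lem:good}(ii) applies.

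Let $\Gamma$ be the graph on $Q_1\times Q_2$ whose edges apply one transition to one component, with all edges leaving void pairs deleted. We claim that $\Gamma$ has no cycle. Since the plane system is normal, a cycle would contain an answer that changes the phase of one side from $k$ to $k+1$.

Let $q$ be the state of the other side at that moment. No pair on the cycle is void, so $q$ is a main state. Main states are entered only from questions, and a pair of questions is void. Hence the preceding edge of the cycle is the one that asked the question being answered. The pairs before this question and after its answer consist of main states and are not void, so $q$ is related to the moving side's state in both. There are two cases.
\begin{itemize}
\item If the first side moves, $q$ is related to some $\alpha_k$ and some $\beta_{k+1}$. This forces $q=Y_k$.
\item If the second side moves, $q$ is related to $Y_k$ and $Y_{k+1}$. This forces $q=\alpha_{k+1}$ for some $\alpha$.
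\end{itemize}
In both cases the answer leaves a void pair, a contradiction.

Since $\Gamma$ is finite and acyclic, the recursion \eqref{eq:f}, stopped at void pairs, has bounded depth. When both counters are large, all the transitions it meets are available and all the void pairs it meets have value $0$. So there is $n_1$ such that $f_D(q,i;q',j)$ does not depend on $i,j$ for $i,j\ge n_1$.

It remains to treat the case where one counter is small. Consider the table of the values $f_D(q,i;q',j)$ for fixed $i$, for all $D,q,q'$ and all $j\le n_1$. There are finitely many possible tables. By \eqref{eq:f}, the table for $i+1$ is a fixed function of the table for $i$. So the sequence of tables is eventually periodic in $i$. For $j>n_1$, the values are constant in $i$ from $n_1$ on. The same holds for the other counter by symmetry, so the counter pair is periodic.
\end{proof}

\section{Regularity is undecidable}\label{sec:end}

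\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:embed} to the counter pair of Proposition~\ref{prop:tm}. The Grundy function is bounded, and it is computed by a DFA if $M$ halts.

Suppose that $M$ does not halt and that $\LL_0\cap\ta^*\tb\ta^*$ is context-free. Let $q,q'$ be as in Proposition~\ref{prop:tm}(ii). A finite transducer maps each word $\ta^{(i+2)\Pi+z(q)+8}\,\tb\,\ta^{(j+2)\Pi+z(q')}$ to $\ta^j$ and rejects all other words. Finite transducers preserve context-freeness~\cite{HU}, so by Proposition~\ref{prop:embed}(iii) the language
\[
\{\ta^j: f_\emptyset(q,i;q',j)=1\text{ for some }i\}
\]
is context-free. The lengths of the words of a context-free language form an eventually periodic set~\cite{Parikh}. This contradicts the choice of $q,q'$.
\end{proof}

\begin{corollary}\label{cor:undec}
Given a finite set $S$ containing $1$, each of the following properties of $G_S$ is undecidable, even under the promise that the Grundy function is bounded:
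\begin{enumerate}
\item[(a)] the winning positions form a regular language;
\item[(b)] the Grundy function is computed by a DFA;
\item[(c)] the $\mathcal P$-positions form a context-free language.
\end{enumerate}
Properties (a) and (b) are $\Sigma^0_1$-complete, both for the games $G_S$ and for all strongly terminating games.
\end{corollary}

\begin{proof}
For the games of Theorem~\ref{thm:main}, each property holds exactly when $M$ halts. It remains to see that (a) and (b) are semi-decidable for strongly terminating games.

For a regular language $L$, the set $\mathrm{Pre}(L)$ of words with a move into $L$ is effectively regular, because one move is a finite transduction. We have $L=\LL_0$ exactly when $L$ is the complement of $\mathrm{Pre}(L)$, and this can be decided. Likewise, the conditions of Lemma~\ref{lem:grundy} can be decided for a function given by a DFA. It suffices to enumerate all automata.
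\end{proof}

Thus a search through automata always succeeds on a regular game, but no computable bound tells when to give up.

\begin{corollary}
No computable function of $\max S$ bounds the size of the minimal DFA of $\LL_0$ over all games $G_S$ for which $\LL_0$ is regular.
\end{corollary}

\begin{proof}
Otherwise one could decide (a) by testing the finitely many automata within the bound.
\end{proof}

Liang~\cite[Problem 5.4]{Liang} asks for rigorous methods to show that no finite automaton determines the outcomes of a given game. By Corollary~\ref{cor:undec}, the sets $S$ for which $\LL_0$ is not regular are not recursively enumerable. So no sound method with mechanically checkable proofs covers all the non-regular games $G_S$.

\section{Perspectives}

The sets $S$ constructed here are very large, and both their cardinality and our bound on the Grundy values grow with the machine. Does regularity remain undecidable when the number of rules is fixed, or when the Grundy values are promised to be at most a fixed constant?

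All our games have bounded Grundy values. So Theorem~\ref{thm:main} does not address the first half of Question~\ref{q:main} taken alone: is it decidable whether the Grundy function of $G_S$ is bounded?

\end{document}
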